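# Stopping times and memory in Markov programming

Claude

*Autonomous unpublished manuscript*

**Summary:** For every randomized stopping time we determine the exact memory that the decision rules of the corresponding successive approximation method require. One explicit process with three decisions tests all stopping times and all memories at once, and no process with two decisions does.

## 0. Introduction.

The subject of this paper is successive approximation for discounted Markov decision processes with finitely many states and decisions. Wessels [1] attaches to each stopping time $\tau$ an operator $U_\tau$, where $U_\tau v$ is the best expected reward up to time $\tau$ with terminal reward $v$. For nonzero $\tau$ its iterates converge to the optimal value. His characterization ([1], theorems 3.2 and 3.3) says that memoryless decision rules attain $U_\tau v$ in all processes exactly when $\tau$ is transition memoryless. It leaves open how much has to be remembered for other stopping times, and the counterexamples, whose construction is only indicated, depend on $\tau$.

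Later work falls into two groups.

The first group enlarges the class of procedures, by randomized stopping times ([2], [3]) and by stopping times which depend on the decisions ([4], [5]). Such operators also occur in reinforcement learning ([6], [7]).

The second group asks how much memory a criterion requires. Among summable weights which depend only on time, geometric weights alone always admit memoryless optimal strategies [8]. The memory for a safety objective is determined by its left quotients [9]. Finite memory on infinite graphs characterizes $\omega$-regularity [10], and general conditions for a given memory to suffice are found in [11]. These results let the graph be arbitrarily large, so that the histories to be tested can be built into it. That is not possible here, since the stopping time reads the states themselves and so fixes the state space. In [12] a minimal state is constructed for representing a history dependent criterion. A lower bound for optimal decision rules needs more, because different criteria may have the same optimal decisions.

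We attach to each randomized stopping time an index $m(\tau)\le\infty$, following Myhill and Nerode [13]. For every state space with at least two states and every discount factor we prove the following.

- Rules with $m$ memory states attain $U_\tau$ in all processes if and only if $m\ge m(\tau)$, even if the memory is chosen after the process and $v$ are known (theorem 3.3). The characterization in [1] is the case of $m=1$ and nonrandomized $\tau$.
- There are one process and one vector $v$ for which every nonrandomized $\tau$ requires exactly $m(\tau)$ memory states (theorem 3.3).
- A given memory suffices in all processes if and only if it suffices in one explicit process with three decisions, which does not depend on $\tau$. The loss caused by an insufficient memory is determined up to factors independent of the memory and of $\tau$. The number three is optimal (theorems 3.1 and 3.2).
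- Among nonzero decision dependent stopping times, those which admit memoryless rules are characterized for each fixed decision set with at least two elements (theorem 4.1).

The sufficiency statements rest on the usual enlargement of the state space. The lower bounds and converses are, to our knowledge, new. Our main tool is a contraction estimate for differences between paths which a memory confuses.

## 1. Stopping times and memory in stochastic processes.

Throughout, $S=\{1,\dots,N\}$ with $N\ge2$, $0<\beta<1$ and $H=(1-\beta)^{-1}$.

**Notations.** A *path* is a nonempty finite sequence of states. Its last state is $\bar\alpha$, and concatenation is written $\alpha\gamma$. The supremum norm is $\|\cdot\|$, the unit vectors are $e_j$, and $u=(e_2+\dots+e_N)/(N-1)$. An empty supremum is $0$.

**Definition 1.1** (cf. [2], [3]). A (randomized) *stopping time* $\tau$ is given by a function $\delta$ from the paths to $[0,1]$. If $\alpha=(x_0,\dots,x_n)$ has been observed without an earlier stop, the process goes ahead with probability $\delta(\alpha)$; otherwise $\tau=n$.

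We write $w(\alpha)$ for the product of $\delta$ over all nonempty initial parts of $\alpha$, including $\alpha$ itself, and call $\alpha$ *live* if $w(\alpha)>0$. If $\delta$ takes only the values $0$ and $1$, then $\tau$ is *nonrandomized*. In that case the live paths and the empty sequence form the go ahead set of [1].

**Definition 1.2.**

a. Live paths $\alpha,\alpha'$ with the same last state are *equivalent* if $w(\alpha\gamma)/w(\alpha)=w(\alpha'\gamma)/w(\alpha')$ for all $\gamma$. If $n_i$ classes end in state $i$, the *index* of $\tau$ is $m(\tau)=\max\{1,n_1,\dots,n_N\}\le\infty$.

b. A *memory* is a function $\mu$ on the paths such that $\mu(\alpha j)$ is determined by $\mu(\alpha)$, $\bar\alpha$ and $j$. Its *size* is the number of its values, which may be infinite.

c. The memory *confuses* $\alpha$ and $\alpha'$ if both are live, $\bar\alpha=\bar\alpha'$ and $\mu(\alpha)=\mu(\alpha')$. Its *defect* is
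$$\Delta(\mu)=\sup\{|\delta(\alpha j)-\delta(\alpha'j)| : \mu\text{ confuses }\alpha\text{ and }\alpha',\ j\in S\}.$$

**Examples.**

1.1. $m(\tau)=1$ if and only if, for live $\alpha$, the number $\delta(\alpha j)$ depends only on $(\bar\alpha,j)$. These are the *transition memoryless* stopping times.

1.2. The constant stopping time $\tau\equiv n$ $(1\le n<\infty)$ has index $n$.

1.3. Stopping at the first repetition of a state gives index $2^{N-1}$, although $\tau\le N$.

1.4. A nonrandomized stopping time has finite index if and only if its go ahead set is a regular language. This is the Myhill–Nerode theorem [13].

**Definition 1.3.** Let $R$ be a set of pairs of live paths, the two paths of each pair having the same last state. We call $R$ *closed* if $(\alpha j,\alpha'j)\in R$ whenever $(\alpha,\alpha')\in R$ and both extensions are live. For a bounded function $F$ on the paths put
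$$|F|_R=\sup_{(\alpha,\alpha')\in R}|F(\alpha)-F(\alpha')|.$$
We write $F(\cdot j)$ for the function $\alpha\mapsto F(\alpha j)$, and $\Delta_R=\max_j|\delta(\cdot j)|_R$.

The pairs confused by a memory form a closed set. For live $\alpha,\alpha'$ with the same last state, so does the set $R(\alpha,\alpha')$ of all pairs of live paths $(\alpha\gamma,\alpha'\gamma)$, with $\gamma$ possibly empty.

**Lemma 1.1.**

a. $\alpha$ and $\alpha'$ are equivalent if and only if $\Delta_{R(\alpha,\alpha')}=0$.

b. $m(\tau)$ is the least size of a memory with defect zero.

**Proof.** a. For live $\alpha\gamma$ we have $\delta(\alpha\gamma j)=w(\alpha\gamma j)/w(\alpha\gamma)$, which gives necessity. Sufficiency follows by induction on the length of $\gamma$. If the two quotients in definition 1.2a are zero, they remain zero. If they are equal and positive, their next factors agree.

b. If $\Delta(\mu)=0$, confused paths are equivalent by part a, so the size is at least $m(\tau)$. Conversely, number the classes ending in each state by $1,2,\dots$. The class of a live path $\alpha$, together with $j$, determines $\delta(\alpha j)$ and, if this is positive, the class of $\alpha j$. Use these numbers as initial values and updates, with the value $1$ in all remaining cases. The resulting memory assigns to each live path the number of its class. It has size $m(\tau)$ and defect zero. ∎

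**Lemma 1.2.** For closed $R$, bounded $F$ and $j\in S$,
$$|\delta(\cdot j)F(\cdot j)|_R\le|\delta(\cdot j)|_R\,\|F\|+|F|_R .$$

**Proof.** Name the paths of a pair so that $\delta(\alpha j)\ge\delta(\alpha'j)$. The difference to be estimated is
$$(\delta(\alpha j)-\delta(\alpha'j))F(\alpha j)+\delta(\alpha'j)(F(\alpha j)-F(\alpha'j)).$$
If $\delta(\alpha'j)>0$, both extensions are live and form a pair of $R$. Otherwise the second term vanishes. ∎

Now consider a Markov chain with matrix $P=(p_{ij})$, with a terminal reward $v\in\mathbb R^N$ and no other rewards. By contraction, the equations
$$\hat V(\alpha)=\beta\sum_jp_{\bar\alpha j}\hat W(\alpha j),\qquad \hat W(\alpha)=(1-\delta(\alpha))v(\bar\alpha)+\delta(\alpha)\hat V(\alpha)$$
have a unique bounded solution. It is linear and monotone in $v$, and bounded by $\|v\|$. We define the *contrast*
$$\hat G(\alpha)=\frac1{N-1}\sum_{j\ge2}\hat W(\alpha j)-\hat W(\alpha1).\tag{1.1}$$
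The contrasts of a single chain already detect all differences in $\delta$.

**Theorem 1.1.** Let every row of $P$ be $e_1$, and let $R$ be closed. Then there is a vector $v$ with $\|v\|=1$ and
$$|\hat G|_R\ge\frac{\Delta_R}{2NH^2}.$$

**Proof.** Let $\eta$ be the largest value of $|\hat G|_R$ over the $N$ vectors $e_2,\dots,e_N$ and $(1,\beta,\dots,\beta)$.

For $v=e_j$ with $j\ge2$ we have $\hat V=0$ and $\hat G(\alpha)=(1-\delta(\alpha j))/(N-1)$. Hence
$$|\delta(\cdot j)|_R\le(N-1)\eta\qquad(j\ge2).\tag{1.2}$$

For $v=(1,\beta,\dots,\beta)$ put $Y(\alpha)=1-\hat W(\alpha1)\in[0,1]$. Then $\hat V=\beta(1-Y)$, and substitution gives
$$Y(\alpha)=\hat G(\alpha)+1-\beta+\frac{\beta}{N-1}\sum_{j\ge2}\delta(\alpha j)Y(\alpha j),\tag{1.3}$$
$$Y(\alpha)=\delta(\alpha1)\bigl(1-\beta+\beta Y(\alpha1)\bigr).\tag{1.4}$$
By (1.2), (1.3) and lemma 1.2,
$$|Y|_R\le\eta+\beta\bigl((N-1)\eta+|Y|_R\bigr),$$
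so $|Y|_R\le NH\eta$.

Take a pair of $R$, named so that $\delta(\alpha1)\ge\delta(\alpha'1)$. By (1.4),
$$(\delta(\alpha1)-\delta(\alpha'1))(1-\beta+\beta Y(\alpha1))=Y(\alpha)-Y(\alpha')-\beta\delta(\alpha'1)(Y(\alpha1)-Y(\alpha'1)).$$
Since $R$ is closed, the right side is at most $2|Y|_R$. The second factor on the left is at least $1-\beta$. Thus $|\delta(\cdot1)|_R\le2NH^2\eta$, and with (1.2) we obtain $\Delta_R\le2NH^2\eta$. ∎

## 2. Stopping times and memory in Markov decision processes.

A *process* on $S$ consists of a finite decision set $K$, transition probabilities $p^k_{ij}$ and rewards $r^k_i$. It is *positive* if all $p^k_{ij}>0$. A *decision rule* $D$ maps paths to $K$. With $\alpha_n=(x_0,\dots,x_n)$ and $k_n=D(\alpha_n)$, the operators of [1] are
$$(L^D_\tau v)(i)=E_D\Bigl(\sum_{n<\tau}\beta^nr^{k_n}_{x_n}+\beta^\tau v(x_\tau)\Bigm|x_0=i\Bigr),\qquad U_\tau v=\max_DL^D_\tau v .$$
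The terminal term is $0$ if $\tau=\infty$. A rule is *optimal for* $v$ if $L^D_\tau v=U_\tau v$ in all components.

For given $v$, let $Q,V,W$ be the unique bounded solution of
$$\begin{aligned}Q(\alpha,k)&=r^k_{\bar\alpha}+\beta\sum_jp^k_{\bar\alpha j}W(\alpha j),\qquad V(\alpha)=\max_kQ(\alpha,k),\\ W(\alpha)&=(1-\delta(\alpha))v(\bar\alpha)+\delta(\alpha)V(\alpha).\end{aligned}\tag{2.1}$$
Replacing the maximum by the choice $k=D(\alpha)$ defines $V^D$ and $W^D$, and $W^D(i)=(L^D_\tau v)(i)$. All these functions are bounded by
$$B(v)=\max\{\|v\|,\ H\max_{i,k}|r_i^k|\}.$$
We define $G$ from $W$ as in (1.1). A decision $k$ is *conserving* at $\alpha$ if $Q(\alpha,k)=V(\alpha)$. The following lemma is the standard optimality test.

**Lemma 2.1.**

a. $V(\alpha)-V^D(\alpha)\ge V(\alpha)-Q(\alpha,D(\alpha))\ge0$. If $D$ is conserving at all live paths, then $V^D=V$ on the live paths. If it is conserving everywhere, then $V^D=V$ everywhere.

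b. $D$ is optimal if and only if it is conserving at every live path which has positive probability under $D$, given its first state. In a positive process these are all live paths.

**Proof.** Subtraction gives
$$(V-V^D)(\alpha)=V(\alpha)-Q(\alpha,D(\alpha))+\beta\sum_jp^{D(\alpha)}_{\bar\alpha j}\delta(\alpha j)(V-V^D)(\alpha j).$$
Iteration expresses $V-V^D$ as a series of nonnegative terms, which proves a. In particular $(U_\tau v)(i)=W(i)$, and
$$(U_\tau v-L^D_\tau v)(i)=E_D\Bigl(\sum_{n\ge0}\beta^nw(\alpha_n)\bigl[V(\alpha_n)-Q(\alpha_n,k_n)\bigr]\Bigm|x_0=i\Bigr).\tag{2.2}$$
This proves b. ∎

**Definition 2.1.**

a. A rule $D$ *uses* the memory $\mu$ if $D(\alpha)$ is a function of $(\mu(\alpha),\bar\alpha)$. The rules which use some memory of size at most $m$ form the set $M_m$. So $M_1$ consists of the memoryless rules.

b. A memory is *sufficient* in a process if for every $v$ some rule which uses it is optimal.

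c. The *loss* of $\mu$ in a process is
$$\Lambda(\mu)=\sup_{v\ne0}\ \inf_{D\text{ uses }\mu}\ \sup_{\alpha\text{ live}}\frac{V(\alpha)-V^D(\alpha)}{B(v)} .$$

The loss is measured conditionally on the path reached. By lemma 2.1, a sufficient memory in a positive process has loss zero.

**Theorem 2.1.** In every process $\Lambda(\mu)\le2\beta H\Delta(\mu)$. If $\Delta(\mu)=0$, then $\mu$ is sufficient.

**Proof.** Write $\Delta=\Delta(\mu)$. Let $\lambda(z,i,j)$ be the midpoint between the infimum and the supremum of $\delta(\alpha j)$ over the live $\alpha$ with $\mu(\alpha)=z$ and $\bar\alpha=i$. If there is no such path, let it be $0$. Put
$$\delta'(i)=\delta(i),\qquad\delta'(\alpha j)=\lambda(\mu(\alpha),\bar\alpha,j).$$
Then $|\delta(\alpha j)-\delta'(\alpha j)|\le\Delta/2$ for live $\alpha$. Primes on value functions will refer to $\delta'$; "live" always refers to $\delta$.

The contraction defining $V'$ preserves the bounded functions of $(\mu(\alpha),\bar\alpha)$. So $V'$ and $Q'(\cdot,k)$ are such functions, and some rule $D'$ using $\mu$ is conserving everywhere for $\delta'$.

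For any rule $D$,
$$(V^D-V'^D)(\alpha)=\beta\sum_jp^{D(\alpha)}_{\bar\alpha j}\Bigl[(\delta-\delta')(\alpha j)\bigl(V'^D(\alpha j)-v(j)\bigr)+\delta(\alpha j)(V^D-V'^D)(\alpha j)\Bigr].$$
Taking the supremum over live paths gives $|V^D-V'^D|\le\beta H\Delta B(v)$ on these paths. Now let $D$ be conserving everywhere for $\delta$. On the live paths,
$$V=V^D\le V'^D+\beta H\Delta B(v)\le V'^{D'}+\beta H\Delta B(v)\le V^{D'}+2\beta H\Delta B(v).$$
Both assertions follow. ∎

For lower bounds we need processes in which the decisions reveal the contrast. The next construction is a finite form of the scoring rules used to elicit expectations [14].

**Lemma 2.2.** Let a stochastic matrix $P$, a vector $v$, thresholds $\theta_1<\dots<\theta_n$ and $\rho>0$ be given. Then there is a positive process with $K=\{0,\dots,n\}$ which has the following property for every stopping time. If $\hat G(\alpha)$ has distance at least $\rho$ from all thresholds, the only conserving decision at $\alpha$ for $v$ is the number of thresholds below $\hat G(\alpha)$.

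**Proof.** For $0<\varepsilon<1$ put
$$p^k_{i\cdot}=(1-\varepsilon)p_{i\cdot}+\varepsilon\Bigl(e_1+\frac{k+1}{n+2}(u-e_1)\Bigr),\qquad r^k_i=-\frac{\beta\varepsilon}{n+2}(\theta_1+\dots+\theta_k).$$
This process is positive, and
$$Q(\alpha,k)-Q(\alpha,k-1)=\frac{\beta\varepsilon}{n+2}\bigl(G(\alpha)-\theta_k\bigr).\tag{2.3}$$
Moreover,
$$\|W-\hat W\|\le\|V-\hat V\|\le\varepsilon\max_k|\theta_k|+2\varepsilon\|v\|+\beta\|W-\hat W\|.$$
Hence $\|G-\hat G\|\le2H\varepsilon(\max_k|\theta_k|+2\|v\|)$. For small $\varepsilon$, independent of $\tau$, this is less than $\rho$. Then (2.3) has the sign of $\hat G(\alpha)-\theta_k$. ∎

## 3. The memory of the optimization procedures.

We first show that one process tests all stopping times and all memories.

**Definition 3.1.** The *test process* $\Pi$ is the positive process with
$$K=\{-1,0,1\},\qquad r^k_i=-|k|,\qquad p^k_{i\cdot}=e_1+(2+k)\varepsilon(u-e_1),\qquad\varepsilon=\frac1{200NH^4}.$$

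**Theorem 3.1.** Let $\tau$ be any stopping time and $\mu$ any memory, finite or infinite.

a. The loss of $\mu$ in $\Pi$ satisfies
$$\frac{\beta}{3200N^2H^6}\,\Delta(\mu)\le\Lambda(\mu)\le2\beta H\,\Delta(\mu).$$

b. The following are equivalent: $\mu$ is sufficient in $\Pi$; $\mu$ is sufficient in every process on $S$; $\Delta(\mu)=0$.

**Proof.** Given theorem 2.1 and the positivity of $\Pi$, only the lower bound in a has to be proved. Let $R$ be the set of confused pairs, and suppose $\Delta=\Delta(\mu)>0$. Take $P$ and $v$ from theorem 1.1.

For $s\ge0$ let $\Pi_s$ be $\Pi$ with rewards $-s|k|$. For $s>0$ the solution of (2.1) for $(\Pi,v/s)$ is $1/s$ times the solution for $(\Pi_s,v)$. We work with the latter.

*Step 1: comparison with the chain, uniformly in $s$.* All rewards are nonpositive and decision $0$ has reward $0$. Hence $\|V\|,\|W\|\le1$ and $\|G\|\le2$. We have
$$Q(\alpha,k)=\beta W(\alpha1)+(2+k)\beta\varepsilon G(\alpha)-s|k|.\tag{3.1}$$
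Therefore
$$V(\alpha)=\beta W(\alpha1)+\varphi(G(\alpha)),\qquad\varphi(t)=2\beta\varepsilon t+\max\{0,\beta\varepsilon|t|-s\}.$$
The function $\varphi$ vanishes at $0$ and has Lipschitz constant at most $3\varepsilon$.

Lemma 1.2 with $F=V-v(j)$ gives $|W(\cdot j)|_R\le2\Delta+|V|_R$. From (2.1), $|V|_R\le\beta\max_j|W(\cdot j)|_R$. Thus $|W(\cdot j)|_R\le2H\Delta$ and $|G|_R\le4H\Delta$.

The difference $Z=V-\hat V$ satisfies
$$Z(\alpha)=\beta\delta(\alpha1)Z(\alpha1)+\varphi(G(\alpha)).$$
So $\|Z\|\le6\varepsilon H$, and by lemma 1.2
$$|Z|_R\le\beta\bigl(6\varepsilon H\Delta+|Z|_R\bigr)+12\varepsilon H\Delta .$$
This gives $|Z|_R\le18\varepsilon H^2\Delta$. Since $W-\hat W=\delta Z$, another application of lemma 1.2 yields
$$|G-\hat G|_R\le2\bigl(6\varepsilon H\Delta+18\varepsilon H^2\Delta\bigr)\le48\varepsilon H^2\Delta=\frac{0.24\,\Delta}{NH^2}.$$

By the choice of $v$ there is a confused pair with $\hat G(\alpha)-\hat G(\alpha')\ge0.49\,\Delta/(NH^2)$. This pair does not depend on $s$. Showing the dependence of $G$ on $s$, we conclude that
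$$G_s(\alpha)-G_s(\alpha')\ge g:=\frac{\Delta}{4NH^2}\qquad\text{for all }s\ge0.\tag{3.2}$$

*Step 2: choice of $s$.* By (3.2), either $G_0(\alpha)\ge g/2$ or $G_0(\alpha')\le-g/2$. Suppose the former. Since $\|V_s-V_t\|\le H|s-t|$, the function
$$s\mapsto G_s(\alpha)-\frac g4-\frac s{\beta\varepsilon}$$
is continuous. It is positive at $0$ and negative at $2\beta\varepsilon$. Let $s$ be a zero in between. By (3.1) and (3.2),
$$Q(\alpha,1)-Q(\alpha,0)=\tfrac14\beta\varepsilon g,\qquad Q(\alpha,1)-Q(\alpha,-1)\ge\tfrac12\beta\varepsilon g,$$
$$Q(\alpha',0)-Q(\alpha',1)\ge\tfrac34\beta\varepsilon g .$$
Thus every decision falls short of the maximum by at least $\beta\varepsilon g/4$ at one of the two paths. In the other case the same argument applies to $-G$, with $\alpha,\alpha'$ interchanged and the decisions $1,-1$ interchanged.

A rule using $\mu$ takes the same decision at $\alpha$ and $\alpha'$. In $\Pi$ we have $B(v/s)=1/s$, because $Hs<1$. Lemma 2.1a now gives
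$$\Lambda(\mu)\ge\frac{\beta\varepsilon g}4=\frac{\beta\Delta}{3200N^2H^6}.\qquad∎$$

The third decision cannot be dispensed with.

**Theorem 3.2.** For every process on $S$ with two decisions there are a stopping time and a memory with positive defect which is sufficient in that process.

**Proof.** Let $y$ be the optimal value for the infinite horizon, and put
$$c^k_n=y_n-r^k_n-\beta\sum_tp^k_{nt}y_t .$$
These numbers are nonnegative, and in each state one of them is zero. Fix a state $i$ and name the decisions $a,b$ so that $c^a_i=0$. Put $c=c^b_i$ and $q=p^a_{i\cdot}-p^b_{i\cdot}$. Choose states $j\ne l$, with $q_j<0<q_l$ if $q\ne0$.

Let $\alpha=(l,i)$ and $\alpha'=(j,i)$. Put $\delta=1$, except that
$$\delta(\alpha j)=1-\eta,\qquad\delta(\alpha'j)=1-\eta',\qquad\delta(\alpha lij)=\delta(\alpha'lij)=1-\sigma,$$
where $\eta\ne\eta'$ and $\sigma$ will be chosen in $[0,1]$. Let $\mu$ identify $\alpha\gamma$ with $\alpha'\gamma$ for every $\gamma$, including the empty one, and nothing else. Its defect is $|\eta-\eta'|>0$.

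For nonempty $\gamma$ we have $Q(\alpha\gamma,\cdot)=Q(\alpha'\gamma,\cdot)$. By lemma 2.1b, $\mu$ is therefore sufficient if $\alpha$ and $\alpha'$ have a common conserving decision for every $v$. It is also sufficient if $\alpha$ has probability zero under every rule.

With $z=v(j)-y_j$, backward substitution in (2.1) gives
$$Q(\alpha,a)-Q(\alpha,b)=c+\beta\bigl(q_lF(\sigma z)+q_j\eta z\bigr),\tag{3.3}$$
where
$$F(x)=\max_{k,k'}\bigl(\beta^2p^k_{li}p^{k'}_{ij}\,x-c^k_l-\beta p^k_{li}c^{k'}_i\bigr).$$
The same formula holds at $\alpha'$ with $\eta'$ in place of $\eta$.

If $q=0$, or $c=0$, or $p^a_{li}=p^b_{li}=0$, take $\sigma=\eta'=0$ and $\eta=1$. In the first case $a$ is conserving at both paths. In the second case both decisions are conserving at $\alpha'$. In the third case $\alpha$ has probability zero.

Otherwise the four slopes in the definition of $F$ are not all equal, since $p^a_{ij}\ne p^b_{ij}$. One of the four affine functions has the form $\xi_0x$. Choose another one, $\xi_1x-C$, with $\xi_1\ne\xi_0$; here $C\ge0$. Take $t\in(0,1]$ with $\beta q_ltC\le c$, and put $\xi=(1-t)\xi_0+t\xi_1$. Then
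$$F(x)\ge\xi_0x\qquad\text{and}\qquad F(x)\ge\xi x-tC .$$
Choose $\sigma=|q_j|$, $\eta=q_l\xi_0$ and $\eta'=q_l\xi$. Then (3.3) is at least $c$ at $\alpha$, and at least $c-\beta q_ltC\ge0$ at $\alpha'$. So $a$ is conserving at both paths for every $v$. ∎

So far the memory was fixed before $v$ was chosen. A memory fitted to the process and to $v$ might be expected to be smaller. In the worst case it is not.

**Theorem 3.3.**

a. Let $m$ be a positive integer. The set $M_m$ contains an optimal rule for every process on $S$ and every $v$ if and only if $m\ge m(\tau)$. If $m<m(\tau)$, it fails to do so in some positive process.

b. If $m(\tau)=\infty$, then for every $m$ there is a vector $v$ for which no rule of $M_m$ is optimal in $\Pi$.

c. There are a positive process and a vector $v$, depending only on $N$ and $\beta$, with the following property. For every nonrandomized $\tau$, the least size of a memory used by a rule optimal for $v$ equals $m(\tau)$. In particular, an optimal rule with finite memory exists there if and only if the go ahead set is regular.

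**Proof.** a. Sufficiency follows from lemma 1.1b and theorem 2.1.

Suppose $m<m(\tau)$. Choose $m+1$ pairwise inequivalent live paths with the same last state, and let $P$ be as in theorem 1.1. For each two of these paths, $\alpha$ and $\alpha'$, apply lemma 1.1a and theorem 1.1 to $R(\alpha,\alpha')$. This gives a sequence $\gamma$ such that $\alpha\gamma$ and $\alpha'\gamma$ are live and
$$v\mapsto\hat G(\alpha\gamma)-\hat G(\alpha'\gamma)$$
is a nonzero linear form. Choose $v$ at which none of these finitely many forms vanishes.

On the finitely many paths $\alpha\gamma,\alpha'\gamma$ so obtained, $\hat G$ takes finitely many values. Put a threshold midway between each two consecutive values and apply lemma 2.2. By lemma 2.1b, every optimal rule in the resulting process has $D(\alpha\gamma)\ne D(\alpha'\gamma)$. If $D$ uses $\mu$, this forces $\mu(\alpha)\ne\mu(\alpha')$. Hence $\mu$ has at least $m+1$ values.

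b. There are finitely many memories with values in $\{1,\dots,m\}$, since each is specified by its initial values and its update table. Their product is a finite memory, and every rule of $M_m$ uses it. Its defect is positive by lemma 1.1b. By theorem 3.1 it is not sufficient in $\Pi$.

c. Let $P$ be the identity matrix. Choose $v(1),\dots,v(N)$ linearly independent over the countable field $\mathbb Q(\beta)$. Let $C=\{0,1,\beta,\beta^2,\dots\}$, a countable compact set in which $1$ is isolated.

For nonrandomized $\tau$ we have $\hat W(\alpha j)=b_jv(j)$. Here $b_j=\beta^{t_j}\in C$, and $t_j\le\infty$ is the number of leading ones in the sequence $\delta(\alpha j),\delta(\alpha jj),\dots$. In particular, $b_j=1$ if and only if $\delta(\alpha j)=0$. The contrast is
$$\hat G(\alpha)=\psi(b):=\frac1{N-1}\sum_{j\ge2}b_jv(j)-b_1v(1).$$
The map $\psi$ is continuous, and by the choice of $v$ it is injective on $C^N$. Hence the sets
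$$X_J=\psi\bigl(\{b\in C^N:\ b_j=1\text{ exactly for }j\in J\}\bigr)\qquad(J\subset S)$$
are compact, countable and pairwise disjoint. They do not depend on $\tau$.

These sets have positive mutual distances. We can therefore choose finitely many thresholds outside their union, such that any two points from different sets have a threshold between them. By compactness the thresholds have distance at least some $\rho>0$ from the union. Take the process of lemma 2.2.

If $D$ is optimal for $v$ and $\alpha$ is live, then $D(\alpha)$ determines which $X_J$ contains $\hat G(\alpha)$. So it determines $\delta(\alpha j)$ for all $j$. Any memory used by $D$ therefore has defect zero, and size at least $m(\tau)$ by lemma 1.1b. That size is attained by lemma 1.1b and theorem 2.1. ∎

**Remark 3.1.** Randomization does not lower these bounds. Consider a controller with $m$ internal states whose initial state, decisions and updates are drawn by lotteries. Identity (2.2), which is a telescoping sum, also holds for it. If it is optimal in a positive process, it takes conserving decisions at live paths with probability one. Fix one outcome of positive probability in each lottery. Every finite run of the resulting rule has positive probability under the original controller. So this rule is optimal, and it lies in $M_m$.

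**Remark 3.2.** Part c does not extend to randomized stopping times. Let $\tau$ be independent of the path, with $P(\tau>n)=(2^{-n}+3^{-n})/2$. The ratios $P(\tau>n+1)/P(\tau>n)$ increase strictly, so $m(\tau)=\infty$. But $L^D_\tau v-v$ is a sum of two discounted rewards, with factors $\beta/2$ and $\beta/3$. For such a sum, every finite process has an optimal nonrandomized Markov policy which is stationary from some time on [15]. Such a policy has finite memory.

**Remark 3.3.** The assumption $N\ge2$ is needed, also in theorem 3.3 of [1]. For $N=1$ the stopping time $\tau\equiv2$ is not transition memoryless, yet it is optimal always to take the largest reward.

## 4. Stopping times which depend on the decisions.

We now fix a decision set $K$ with at least two elements, and let the stopping time read the decisions, in the spirit of [4] and [5]. The preceding constructions no longer apply. Decisions cannot be added, and two decisions with nearly equal transition probabilities may lead to very different stopping behaviour.

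**Definition 4.1.** A *history* is a sequence $h=(i_0,k_0,\dots,k_{n-1},i_n)$, with last state $\bar h=i_n$. A *decision dependent stopping time* is given by numbers $\delta(h,k)\in[0,1]$. The decision $k$, chosen at $h$, is carried out with probability $\delta(h,k)$. Otherwise the process stops with terminal reward $v(\bar h)$.

We write $w(h,k)$ for the product of these probabilities along $(h,k)$. The stopping time is *nonzero* if $\delta(i,k)>0$ for all $i\in S$ and $k\in K$.

**Theorem 4.1.** For a nonzero decision dependent stopping time the following are equivalent.

a. In every process with state set $S$ and decision set $K$, some memoryless rule is optimal for each $v$.

b. There are numbers $\lambda(i,k,j)\ge0$ such that
$$\delta(hkj,k')=\lambda(\bar h,k,j)\,\delta(j,k')\qquad\text{for all }j,k'\text{ whenever }w(h,k)>0 .$$

The proof of necessity makes memoryless rules tie and then reverses the sign of the rewards. A related device is used for time dependent weights in [8].

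**Proof.** Put
$$\omega(h,k)=\frac{w(h,k)}{\delta(\bar h,k)},\qquad d(i,k)=\delta(i,k)\Bigl(r^k_i+\beta\sum_jp^k_{ij}v(j)-v(i)\Bigr).$$
The function $\omega$ is bounded and nonnegative, and $\omega(i,k)=1$. Every function $d$ can be obtained by a suitable choice of rewards. If $h_n$ is the history at time $n$, telescoping gives
$$J^D(i):=(L^D_\tau v)(i)-v(i)=E_D\Bigl(\sum_n\beta^n\omega(h_n,k_n)d(x_n,k_n)\Bigm|x_0=i\Bigr).$$
With $\kappa(i,k,j)=\delta(i,k)\lambda(i,k,j)$, condition b is equivalent to
$$\omega(hkj,k')=\omega(h,k)\,\kappa(\bar h,k,j)\qquad\text{for all }h,k,j,k'.\tag{4.1}$$
If (4.1) holds along the histories and decisions of a rule $D$, a second telescoping gives, for every $y\in\mathbb R^N$,
$$J^D(i)-y_i=E_D\Bigl(\sum_n\beta^n\omega(h_n,k_n)\,d_y(x_n,k_n)\Bigm|x_0=i\Bigr),\tag{4.2}$$
where
$$d_y(i,k)=d(i,k)+\beta\sum_jp^k_{ij}\kappa(i,k,j)y_j-y_i .$$

*b implies a.* Let $t_i=\max_k\delta(i,k)$. Condition b with $h=(i)$ gives $\lambda(i,k,j)t_j\le1$, so $\kappa(i,k,j)t_j\le t_i$. The map $y\mapsto(y_i+\max_kd_y(i,k))_i$ is therefore a $\beta$-contraction for the norm $\max_i|y_i|/t_i$. Let $y$ be its fixed point. By (4.2), $J^D\le y$ for all $D$, with equality for a memoryless rule which maximizes $d_y(i,\cdot)$ in each state.

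*a implies b.* A *restriction* is a family of nonempty sets $K_i\subset K$. Rules and histories are *admissible* if their decisions in state $i$ belong to $K_i$.

For a history $h$ at time $n$, let $T^D(h)$ be the expectation of
$$\sum_{t\ge n}\beta^{t-n}\omega(h_t,k_t)d(x_t,k_t)$$
when the process is continued from $h$ with the rule $D$. This is defined for all transition probabilities $p$, and it is continuous in $(p,d)$. Call $(p,d)$ *flat* if, for each admissible $h$, the value $T^D(h)$ is the same for all admissible $D$. Limits of flat pairs are flat.

*Step 1. Some admissible memoryless rule maximizes $J^D$ among the admissible rules. If $p$ is positive and all admissible memoryless rules have the same $J$, then $(p,d)$ is flat.*

Replace $d(i,k)$ by $-C$ for $k\notin K_i$, where $C>0$. This does not affect admissible rules. A memoryless rule $f$ with $f(i)\notin K_i$ now has $J^f(i)\le-C+C_0$, where $C_0$ does not depend on $C$. For large $C$ the optimal memoryless rule provided by a is thus admissible.

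For the second assertion apply the first to $d$ and to $-d$. It follows that all admissible rules have the same $J$. Given an admissible $h$ and two admissible continuations, complete them to two admissible rules which follow $h$ and agree at all paths that do not begin with the states of $h$. The difference of their values at the first state of $h$ is a positive multiple of the difference of the two values $T^D(h)$. So the latter is zero.

Call a restriction *good* if it has the following property. For every admissible memoryless $f$, all states $j\ne l$, and every $p$ with $p^{f(i)}_{il}=1$ for all $i$, there is a flat pair $(p,d)$ with $d(i,f(i))=\mathbf 1_{i=j}$ for all $i$.

*Step 2. Let the restriction be good, and let $h$ be admissible with $\bar h=i$ and $\#K_i\ge2$. Then*
$$\omega(h,\cdot)\text{ is constant on }K_i,\tag{4.3}$$
$$\omega(hkj,k')=\omega(h,k)\,\omega(ikj,k')\qquad(k\in K_i,\ j\in S,\ k'\in K_j).\tag{4.4}$$

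Take $f,j,l$ as in the definition, and $k\in K_i$ with $k\ne f(i)$. Choose $p$ so that, in addition, $k$ leads from $i$ to a prescribed state $t$ with certainty. Take the corresponding flat pair. Compare following $f$ from $h$ with first taking $k$ and then following $f$. Since $f$ leads to $l$ and earns nothing there,
$$\mathbf 1_{i=j}\,\omega(h,f(i))=\omega(h,k)d(i,k)+\beta\,\mathbf 1_{t=j}\,\omega(hkt,f(t)).\tag{4.5}$$
This holds with the same $d$ for all admissible $h$ ending in $i$, including $h=(i)$.

First take $j=i$ and $t=l$. The history $(i)$ gives $d(i,k)=1$, and (4.3) follows.

Next take $t=j$, with $j$ arbitrary. By (4.3) and (4.5),
$$\beta\,\omega(hkj,f(j))=\bigl(\mathbf 1_{i=j}-d(i,k)\bigr)\,\omega(h,k).$$
The history $(i)$ identifies the constant, which proves (4.4) for $k'=f(j)$. If $j\ne i$, the decision $f(j)\in K_j$ is arbitrary. If $j=i$, apply (4.3) to the histories $hki$ and $iki$.

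*Step 3. A restriction in which one set $K_i$ has two elements and all others have one is good.*

Let $f$ be either of the two admissible memoryless rules, and $g$ the other. Fix the values $d(\cdot,f(\cdot))$ as required, and let $z=d(i,g(i))$ vary. The vector $J^f$ does not depend on $z$, while $J^g(i)$ is affine in $z$ with slope at least $1$. So there is a unique $z(p)$ with $J^g(i)=J^f(i)$, and it is continuous in $p$.

By step 1, one of the two rules is maximal in all components. Thus $J^g\ge J^f$ for $z>z(p)$, and $J^g\le J^f$ for $z<z(p)$. Hence $J^g=J^f$ at $z(p)$. The resulting pair is flat for positive $p$ by step 1, and for all $p$ by passing to the limit.

*Step 4. The restriction with all $K_i=K$ is good.*

Let $h$ be a history whose decisions are those of a memoryless rule $g$. Allow only the decisions of $g$, together with an arbitrary second decision in state $\bar h$. Steps 2 and 3 show that $\omega(h,\cdot)$ is constant on $K$. In particular
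$$\kappa(i,k,j):=\omega(ikj,k')$$
does not depend on $k'$. They also show that (4.1), with this $\kappa$, holds along every memoryless rule.

Given $j$ and $p$, put $y=e_j$ and
$$d(i,k)=y_i-\beta\,p^k_{ij}\,\kappa(i,k,j).$$
Then $d_y=0$, so $J^g=y$ for every memoryless $g$ by (4.2). The pair $(p,d)$ is flat for positive $p$ by step 1, and hence for all $p$. If $f$ leads to $l\ne j$ with certainty, then $d(i,f(i))=\mathbf 1_{i=j}$, as required.

By step 4, formula (4.4) holds for all histories and decisions. This is (4.1). ∎

**Conclusion.** Transition memorylessness is the first level of an exact scale: over all processes on $S$, the procedure generated by $\tau$ needs $m(\tau)$ memory states. Whether a proposed memory suffices can be read from a single process with three decisions. The constants in theorem 3.1a have not been optimized. For decision dependent stopping times we have settled the first level only, and the exact memory beyond it is not determined here.
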